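\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Traffic Signal Control from a Single Downstream Count:\\ Exact Capacity of Every Detector Layout and\\ Asymptotically Optimal Delay at a Single Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

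\begin{document}
\maketitle

\begin{abstract}
Stability guarantees for adaptive traffic signals usually require a measurement or estimate of every controlled queue. This paper determines how much capacity survives when only an arbitrary set of biased, noisy count detectors is available. The setting is a point-queue network with bounded primitives, constant but unknown mean demand, turning ratios and saturation flows, and signals that can hold any movement red. A movement is \emph{covered} if some route leads from it to a working detector. If all movements are covered, a controller that sees only the sum of the counts is maximally stable. When the movement graph is strongly connected, one detector placed anywhere therefore suffices. For every other layout, we give the exact fraction of capacity that can be guaranteed. With disjoint signal stages it is $1/k$, where $k$ is the largest number of stages at one intersection that contain an uncovered movement. We then consider covered networks at load $1-\epsilon$ with a single bottleneck, under a route condition and a variance condition. Given the identity of one bottleneck movement, a controller driven by the same scalar count comes within $O(\epsilon^{-2/3}\log^4(1/\epsilon))$ of the smallest mean queue attainable with perfect information, which is of order $1/\epsilon$ when the noise is nondegenerate. The exponent $2/3$ cannot be improved in general, even with exact counts at every stop line. The controllers are centrally coordinated, the guarantees concern long-run averages, and the learning transient can be very long.
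\end{abstract}

\section{Introduction}
\label{sec:intro}

Max-pressure (MP) control stabilizes a signalized network for every demand in the interior of its capacity region \citep{tassiulas1992,varaiya2013}. To do so, it uses the queue of every movement together with turning ratios and saturation flows. In the field these inputs come from detectors that miscount and fail, and sensing requirements are a recurring concern in the MP literature \citep{asif2026}.

\citet{tan2026} treat errors in all three inputs through phase-selection regret. They prove stability when the service reserve exceeds a coefficient that grows with the error of a residual model calibrated against true states. Their simulations show that performance depends on where detectors fail, and that a substantial delay gap to true-state control remains. These findings raise two questions that do not depend on a particular controller. Which losses of sensing actually destroy capacity? And how much delay do they force?

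Earlier work reduces the information needed from each queue. It allows noisy queues \citep{charalambous2023} or link totals \citep{gregoire2014}, removes the need for rate parameters \citep{pedarsani2016,nilsson2022}, or uses one bit per queue on special conflict graphs \citep{mohan2020}. These controllers still read a signal from every queue or link they serve. The sensor-location literature allows unobserved links, but it seeks layouts from which flows or densities can be reconstructed \citep{gentili2012,hu2024}. We know of no earlier characterization of the capacity that a given layout can guarantee.

The starting observation is that a signal controller can experiment. Shortening the green of a movement that has time to spare changes no long-run flow. If some covered movement has no time to spare, then shortening the green of a suitable movement lowers a downstream count. Detecting this change requires no calibration of the detector and no estimate of any queue. This leads to three contributions.

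\begin{itemize}
\item \textbf{Maximal stability from one scalar count.} In the point-queue model of Section~\ref{sec:model}, suppose that every movement has a route to a detector. Then one controller, using only the summed count, strongly stabilizes every demand of load below one. It needs no traffic parameters, no bound on the detector bias, and no true-state data.

\item \textbf{The exact capacity of every layout.} For arbitrary detector locations, we determine the supremum of the loads that can be guaranteed. It depends only on the phase sets and on which movements can reach a detector.

\item \textbf{The delay cost of counting instead of observing queues.} With a single bottleneck, under Assumption~\ref{ass:heavy} and given the identity of one bottleneck movement, the summed count attains the perfect-information heavy-traffic constant. The excess mean queue is of order $\epsilon^{-2/3}$ up to logarithms. For a standard class of instances, no controller based on stop-line counts has a smaller order.
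\end{itemize}

Several tools are classical. The fluid equations and their Lipschitz behavior come from \citet{harrison1981}, \citet{goodman1984} and \citet{chen1991}. Perturbing an input and watching a noisy output goes back to \citet{kiefer1952}, and has been used to tune signals \citep{kutadinata2016}. Keeping safety stocks while storing work in the cheapest queue is the discrete-review idea of \citet{harrison1998} and \citet{ata2005}, who observe all queues. The drift estimates follow \citet{hajek1982} and \citet{eryilmaz2012}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:control} constructs the controllers. Sections~\ref{sec:stability} and~\ref{sec:delay} give the capacity and delay results. Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

\section{Signal Control under an Arbitrary Detector Layout}
\label{sec:model}

We keep the store-and-forward dynamics used by \citet{tan2026} and replace the state estimate by a count. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, vector inequalities are componentwise, and $e_m$ is a unit vector. The restriction $x_{\cA}$ of a vector to a set $\cA$ is padded with zeros when needed.

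\subsection{Network and traffic dynamics}

Let $\cM$ be the set of movements and $M=|\cM|$. Intersection $n$ has a finite set $\mathcal S_n$ of binary phase vectors, and the network phase $s(t)$ lies in $\mathcal S=\prod_n\mathcal S_n$. From a deterministic initial state, the queues evolve as
\begin{equation}
Q(t+1)=Q(t)+A(t)-[I-R(t)^\top]D(t),\qquad D_m(t)=\min\{Q_m(t),c_m(t)s_m(t)\}.
\label{eq:dynamics}
\end{equation}
Here $A(t)\ge0$ contains the exogenous arrivals, $c_m(t)\ge0$ is the saturation service, and $R(t)$ is a row-substochastic routing matrix. After interval $t$ the controller receives one number $Y(t)$, the sum of the readings of all working detectors.

\begin{assumption}[Phases]
\label{ass:phases}
Every movement is green in some phase, and turning a green to red preserves feasibility.
\end{assumption}

\begin{assumption}[Bounded primitives with constant means]
\label{ass:primitives}
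The quantities $A_m(t)$, $c_m(t)$ and $|Y(t)|$ are at most a constant $\bar c$. Let $\cH_t$ be the full history up to and including the choice of $s(t)$. Under every controller,
\begin{align*}
\E[A(t)\mid\cH_t]&=\lambda, & \E[R(t)^\top D(t)\mid\cH_t]&=R^\top\E[D(t)\mid\cH_t],\\
\E[c_m(t)\mid\cH_t]&=c_m>0, & \E[Y(t)\mid\cH_t]&=\theta_0+\theta^\top\E[D(t)\mid\cH_t],
\end{align*}
where $\theta\ge0$ and $R=[r_{ab}]$ is substochastic with spectral radius below one.
\end{assumption}

The gain $\theta_m$ describes the undercount or overcount of movement $m$. It is zero where a detector is absent or has failed. The constant $\theta_0$ describes false counts. We write $C=\operatorname{diag}(c_m)$.

\subsection{Covered movements and detector controllers}

The \emph{movement graph} has an arc $a\to b$ when $r_{ab}>0$. The \emph{layout} is the set $\{m:\theta_m>0\}$.

\begin{definition}[Coverage]
A movement is \emph{covered} if a directed route, possibly of length zero, leads from it to the layout. Otherwise it is \emph{hidden}. The two sets are denoted by $\cV$ and $\cU$.
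\end{definition}

No arc leads from $\cU$ to $\cV$. Fix the phase sets, the graph and the layout. An \emph{instance} is any system with this structure that satisfies Assumption~\ref{ass:primitives}. A \emph{detector controller} knows $\mathcal S$ and $\cV$, observes past values of $Y$, and may randomize. It does not know $\lambda$, $R$, $C$, $\theta$, $\theta_0$, $\bar c$ or $Q(0)$.

\subsection{Load and stability}

Let $\cP=\operatorname{co}(\mathcal S)$ be the set of feasible green fractions. The mean flows and the green fractions they require are
\[
f=(I-R^\top)^{-1}\lambda,\qquad \rho=C^{-1}f.
\]
For $x\ge0$, let $\ld(x)=\min\{\alpha\ge0:x\in\alpha\cP\}$. By Assumption~\ref{ass:phases}, this function is monotone and subadditive, and $\ld(x)\le\|x\|$. The \emph{load} of an instance is $\ld(\rho)$.

\begin{definition}[Strong and maximal stability]
The mean queue of a controller is
\[
J=\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\|Q(t)\|.
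\]
The network is \emph{strongly stable} if $J<\infty$. A controller is \emph{maximally stable} if it strongly stabilizes every instance of load below one.
\end{definition}

No controller stabilizes a load above one (Appendix~\ref{app:prelim}). For constant routing and service, the demands of load below one form the interior physical region of \citet{tan2026}.

\section{Count-Based Signal Control}
\label{sec:control}

This section first describes what the count reveals about a green plan. It then gives a supervisor that learns $\rho$ on the covered movements, and an operating rule for heavy traffic.

\subsection{Detector response to a green plan}

To \emph{run plan} $g\in\cP$ is to draw each $s(t)$ afresh with mean $g$. The fluid discharge $x=x(q,\tau,g)$ over $\tau$ intervals from state $q$, and the final fluid state $q^+=q^+(q,\tau,g)$, are defined by
\begin{equation}
x=\min\{\tau Cg,\ q+\tau\lambda+R^\top x\},\qquad q^+=q+\tau\lambda-(I-R^\top)x.
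\label{eq:fluid}
\end{equation}
The steady response of the detector is $F(g)=\theta^\top x(0,1,g)$.

Let $\xi(t)$ and $\zeta(t)$ be the deviations of $Q(t+1)$ and $Y(t)$ from their means given $\cH_t$, and let $g(t)$ be the plan in use. A \emph{window} is a set of consecutive intervals. The noise in a window $\cI$ is
\[
\omega(\cI)=1+\max_{\text{windows }\cI'\subseteq\cI}\Big\|\sum_{t\in\cI'}\big(\xi(t),\ \zeta(t),\ s(t)-g(t)\big)\Big\|.
\]

\begin{lemma}[Window law]
\label{lem:window}
Equation~\eqref{eq:fluid} has a unique solution. It is monotone in $g$ and Lipschitz in $(q,\tau\lambda,\tau g)$, and its covered coordinates depend only on the covered data. If plan $g$ is run from state $q$ over a window $\cI$ of length $\tau$, then the final queue is within $K\omega(\cI)$ of $q^+$, and the total count is within $K\omega(\cI)$ of $\theta_0\tau+\theta^\top x$. The constant $K$ depends only on $R$, $C$, $\theta$ and $\bar c$.
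\end{lemma}

\begin{lemma}[Trimming tests]
\label{lem:trim}
There is $\kappa>0$ such that the following hold whenever $\eta>0$ and $g\ge\eta\one_{\cV}$.
\begin{enumerate}
\item[(a)] If $g_m-\eta\ge\rho_m$, then $F(g-\eta e_m)=F(g)$.
\item[(b)] If $g_m\le\rho_m$ for some $m\in\cV$, then $F(g)-F(g-\eta e_j)\ge\kappa\eta$ for some $j\in\cV$.
\item[(c)] If $q^+=q^+(q,\tau,g)$ has a positive covered coordinate, then
\[
\theta^\top x(q,\tau,g)-\theta^\top x(q^+,\tau,g-\eta\one_{\cV})\ge\kappa\eta\tau.
\]
\end{enumerate}
\end{lemma}

A saturated movement can mask the movements upstream of it, but the saturated movement nearest to a detector is always visible. Parts (a) and (b) therefore tell the controller where to add green. Part (c) certifies, from two counts, that no covered movement holds a large backlog. Appendix~\ref{app:response} proves both lemmas.

\subsection{Survey-and-check control}
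\label{sec:supervisor}

Learning from counts faces a conflict. A test is reliable only if it is long compared with the existing backlog, while long tests create backlog. Testing cannot simply stop, because an early error would then persist with positive probability. The supervisor resolves this by making short tests whenever Lemma~\ref{lem:trim}(c) certifies that they are reliable.

\paragraph{Base plan.}
Let $\hat\rho$ be an estimate of $\rho_{\cV}$. If $\cU=\emptyset$, set $z=\hat\rho$. Otherwise, for a design parameter $\beta\in(0,1)$, set $z_{\cV}=\hat\rho$ and
\begin{equation}
z_h=\max\{x\ge0:\hat\rho+xe_h\in\beta\cP\},\qquad h\in\cU.
\label{eq:completion}
\end{equation}
The base plan is $g(\hat\rho)=z+(1-\ld(z))\one/M\in\cP$. If there is no estimate yet, or $z$ is undefined, or $\ld(z)\ge1$, the base plan is $\one/M$.

\paragraph{Epochs.}
Epoch $k=M+1,M+2,\ldots$ uses $\eta=1/k$ and $N=N_k=2^{8^k}$. Let $\hat\rho$ be the estimate from the previous epoch and $g=g(\hat\rho)$.
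\begin{enumerate}
\item \emph{Operate.} For $N^5$ intervals, apply an operating rule determined by $\hat\rho$. The simplest rule is to run $g$.
\item \emph{Check.} Run $g$ for $N$ intervals and then $g-\eta\one_{\cV}$ for $N$ intervals. If the average count falls by more than $\eta^2$, raise an alarm and set $L=N^5$. Otherwise set $L=N$.
\item \emph{Survey.} Reset $\hat\rho=\eta\one_{\cV}$. In one pass, take the movements $m\in\cV$ in turn, running $\hat\rho$ for one window and $\hat\rho-\eta e_m$ for the next. As soon as the average count falls by more than $\eta^2$ within such a pair, add $\eta$ to $\hat\rho_m$ and start a new pass. Stop when a pass makes no increase or $\hat\rho$ leaves $\cP$. The $i$th window of the survey has length $Lk^{3i}$.
\end{enumerate}

\begin{proposition}[Learning has no long-run cost]
\label{prop:supervisor}
Suppose the load is below one and there are positive constants $\eta_0,\gamma,J_0,K$ with the following property. Whenever $\rho\le\hat\rho\le\rho+2\eta_0\one$ on $\cV$, the base plan satisfies $g(\hat\rho)\ge\rho+\gamma\one$, and the operating rule, started after any history with queue $q$, satisfies
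\begin{align}
\sum_{t<H}\E\|Q(t)\|&\le J_0H+K(1+\|q\|^2),\label{eq:O1}\\
\Pr\{\|Q(H)\|>K(\|q\|+x)\}&\le Ke^{-x}\label{eq:O2}
\end{align}
for all $H\ge1$ and $x\ge1$, with time counted from its start. Then survey-and-check control has $J\le J_0$.
\end{proposition}

Whatever happened earlier, an epoch with typical noise ends with an accurate estimate. Alarms are then so rare that long surveys have finite total expected cost, while short surveys cost $O(H^{4/5})$ up to time $H$. Appendix~\ref{app:supervisor} gives the details.

\subsection{Remote gap-out control}
\label{sec:gapout}

An actuated signal ends a green when its own detector sees the queue run out. The following operating rule takes that decision from the distant count. It is used when $\cU=\emptyset$, and it is given one movement $m^\star$ in which to store the backlog.

Write $\cP=\{g\ge0:y^\top g\le1\text{ for all facet normals }y\}$. These normals are nonnegative by Assumption~\ref{ass:phases}. Put $\hat\epsilon=1-\ld(\hat\rho)$ and $\bar\rho=\hat\rho/\ld(\hat\rho)$. Let $y$ be the normal with $y^\top\bar\rho=1$, and call its support $\cB$ the set of \emph{critical} movements. If there is no estimate, or $\hat\epsilon\le0$, or $y$ is not unique, or $m^\star\notin\cB$, the rule runs the base plan. Otherwise let
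\[
\mu=\tfrac12\Big(1-\max_{y'\ne y}y'^\top\bar\rho\Big),\quad
\ell=\lceil\log(1/\hat\epsilon)\rceil,\quad
T=\lceil\hat\epsilon^{-4/3}\rceil,\quad
S=\lceil\ell^2\sqrt T\rceil,
\]
where an empty maximum is zero. Define a cruise plan $g^0$ and pulse plans $g^j$ for $j\in\cB$. All of them equal $(1+2\mu)\bar\rho$ outside $\cB$. On $\cB$,
\begin{equation}
g^0=\bar\rho,\qquad g^j=(1-\mu y_j\bar\rho_j)\bar\rho+\mu\bar\rho_je_j.
\label{eq:pulse}
\end{equation}
Each plan satisfies $y^\top g=1$ and $0\le g\le(1+2\mu)\bar\rho$, so it lies in $\cP$. The rule repeats the following cycle, which always lasts exactly $T$ intervals.
\begin{enumerate}
\item \emph{Drain.} For each $j\in\cB\setminus\{m^\star\}$ in turn, run $g^j$ in windows of length $\ell^4$. End this pulse after the first window whose count is more than $\ell^{7/2}$ below that of the pulse's first window. If the pulse reaches length $\ell S$ first, end it after the current window.
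\item \emph{Refill.} Run $g^{m^\star}$ for $S$ intervals.
\item \emph{Cruise.} Run $g^0$ for the rest of the cycle.
\end{enumerate}

\section{Network Stability}
\label{sec:stability}

This section gives the capacity of an arbitrary layout. The controller can learn the needs of covered movements, but it must provide for the largest possible need of each hidden movement. The resulting requirement vectors form the polytope
\[
\cP^+=\{x\ge0:\ x_{\cV}+x_he_h\in\cP\ \text{ for every }h\in\cU\},
\]
with $\cP^+=\cP$ when $\cU=\emptyset$. Define the \emph{capacity factor} of the layout by
\begin{equation}
\alpha^\star=\Big(\max_{x\in\cP^+}\ld(x)\Big)^{-1}.
\label{eq:alpha}
\end{equation}

\begin{theorem}[Capacity of a detector layout]
\label{thm:capacity}
Let Assumptions~\ref{ass:phases} and~\ref{ass:primitives} hold, and fix the phase sets, the movement graph and the layout.
\begin{enumerate}
\item[(a)] If every movement is covered, survey-and-check control operating the base plan is maximally stable.
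\item[(b)] For every $\alpha<\alpha^\star$, some detector controller strongly stabilizes all instances of load at most $\alpha$.
\item[(c)] For $\alpha>\alpha^\star$, no detector controller does so. This remains true if the controller is also told $\lambda$ and $R$ and observes all exogenous arrivals and the exact queues and discharges of all covered movements.
\end{enumerate}
\end{theorem}

Parts (a) and (b) follow from Proposition~\ref{prop:supervisor}. Part (c) uses instances that differ only in hidden saturation flows and so produce identical observations. The proofs of the theorem and its corollaries are in Appendix~\ref{app:stability}.

Neither detector bias nor noise variance appears in~\eqref{eq:alpha}. Constant undercount therefore costs no capacity, however severe it is. Failures can cost capacity only by cutting every route from some movement to the remaining detectors.

\begin{corollary}[Few detectors suffice]
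\label{cor:one}
Under Assumptions~\ref{ass:phases} and~\ref{ass:primitives}, maximal stability is achievable with one detector in each strongly connected component of the movement graph that has no outgoing arc. In particular, any single detector suffices if the graph is strongly connected.
\end{corollary}

A movement that feeds only an exit link is such a component by itself. In an open grid where all movements can reach the boundary, the summed count on the exit links is enough, even if every entry and internal detector has failed.

\begin{corollary}[Disjoint stages]
\label{cor:stages}
Suppose the movements of each intersection are partitioned into stages, and its phases are the subsets of the stages. Let $k_{\cU}$ be the largest number of stages at one intersection that contain a hidden movement. Then $\alpha^\star=1/\max\{1,k_{\cU}\}$.
\end{corollary}

With one hidden stage per intersection, every load below one can still be guaranteed by giving that stage the leftover green, as in semi-actuated control. Our controller then depends on the target load. A second hidden stage at any intersection halves the guarantee.

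\section{Delay in Heavy Traffic}
\label{sec:delay}

This section compares detector control with the best controller that knows all parameters and sees the full history. The comparison is made as the load approaches one at a single capacity constraint.

\begin{assumption}[Single bottleneck]
\label{ass:heavy}
All movements are covered. A family of instances indexed by $\epsilon\downarrow0$ has common $R,C,\theta,\bar c$ and demand $\lambda=(1-\epsilon)\lambda^\star$. Let $\rho^\star=C^{-1}(I-R^\top)^{-1}\lambda^\star$.
\begin{enumerate}
\item[(i)] We have $\rho^\star>0$, $\rho^\star\in\cP$, and $y^\top\rho^\star=1$ for exactly one facet normal $y$. Its support is $\cB$.
\item[(ii)] Each $j\in\cB$ can be reached from a movement with exogenous demand, and can reach a detector, along routes that contain no other movement of $\cB$.
\item[(iii)] Let $\nu=(I-R)^{-1}C^{-1}y$ and $W(t)=\nu^\top Q(t)$. Under every controller,
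\[
\Var(W(t+1)\mid\cH_t)=\sigma^2+v^\top\big(\E[D(t)\mid\cH_t]-f\big),
\]
where $\sigma^2$ and $v$ may depend on $\epsilon$ but remain bounded.
\end{enumerate}
\end{assumption}

Here $\nu_m$ is the expected bottleneck time still needed by a vehicle in queue $m$, so $W$ is the bottleneck workload. Outside $\cB$, each $\nu_m$ is an average of the values on $\cB$ and zero, weighted by first-entrance probabilities. Hence $\nu^\star=\max_m\nu_m$ is attained at some $m^\star\in\cB$. Condition (ii) allows vehicles to return to the bottleneck.

Condition (iii) holds for i.i.d.\ arrivals with constant routing and service. It also holds in the \emph{vehicle model}, where queues and arrivals are integers, saturation flows are constant integers, arrivals are i.i.d.\ over time and independent across movements, and each discharged vehicle turns independently.

\begin{theorem}[One count attains the perfect-information constant]
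\label{thm:delay}
Let Assumptions~\ref{ass:phases}--\ref{ass:heavy} hold.
\begin{enumerate}
\item[(a)] Every controller, even one with perfect information, has $J\ge\sigma^2/(2\nu^\star\epsilon)$.
\item[(b)] Survey-and-check control operating remote gap-out, given $m^\star$, satisfies
\[
J\le\frac{\sigma^2}{2\nu^\star\epsilon}+K\epsilon^{-2/3}\log^4(1/\epsilon)
\]
for all sufficiently small $\epsilon$. Neither the controller nor $K$ depends on $\epsilon$.
\end{enumerate}
\end{theorem}

If $\sigma^2$ stays away from zero, the ratio of the two mean queues tends to one. Each cycle empties the critical queues other than $m^\star$ and then gives them a stock of order $S$, which outlasts the fluctuations of the cruise. The stocks add $O(S)$ to the mean queue. Detecting the empty states wastes $O(\ell^4)$ green per cycle, which adds $O(\ell^4/(T\epsilon^2))$. The choice of $T$ balances these terms, and the next result shows that the tradeoff is unavoidable.

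\begin{theorem}[Limit of count-based control]
\label{thm:lower}
Let Assumptions~\ref{ass:phases}--\ref{ass:heavy} hold in the vehicle model. Suppose some $j\in\cB$ has $\nu_j<\nu^\star$ and $\Var A_j(t)\ge v_0>0$ for all $\epsilon$. There is $\kappa_0>0$ such that, for all sufficiently small $\epsilon$, every randomized controller that knows the instance and observes only the past discharge vectors $D(t)$ has
\[
J\ge\frac{\sigma^2}{2\nu^\star\epsilon}+\kappa_0\,\epsilon^{-2/3}.
\]
\end{theorem}

For these instances, replacing one uncalibrated count by exact counts at every stop line can improve the excess queue by at most a power of $\log(1/\epsilon)$. Appendix~\ref{app:delay} proves both theorems.

\section{Conclusion}
\label{sec:conclusion}

In a point-queue network with constant means, the capacity supported by count detectors is determined by reachability and phase structure. Full coverage gives maximal stability from one scalar, and formula~\eqref{eq:alpha} gives the exact guarantee for every other layout. Under the single-bottleneck conditions, the same scalar also recovers the leading term of the perfect-information mean queue. Accurate state estimates are thus not necessary for either of these long-run goals.

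The results establish what is possible and do not provide a field-ready design. The survey can take time exponential in the network size and the inverse accuracy, and we have made no simulations. The intersections need a common clock and access to the count. The gap-out rule is proved stable only for small $\epsilon$. Finite storage, switching losses, drifting parameters, and delay with several bottlenecks are not treated. The main open question is how quickly a given layout can learn, since this is where additional detectors should matter most.

\appendix

\section{Proofs for Count-Based Control}

In the appendices, $K$ is a positive constant that may change from line to line. It may depend on the instance and on $\beta$, but not on time, the current state or the epoch.

\subsection{Preliminaries}
\label{app:prelim}

Let $u(t)=C^{-1}\E[D(t)\mid\cH_t]$ be the green that is used. Then $0\le u(t)\le s(t)$, and $u_m(t)=s_m(t)$ whenever $Q_m(t)\ge\bar c$. Moreover,
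\begin{equation}
Q(t+1)=Q(t)+\lambda-(I-R^\top)Cu(t)+\xi(t),\qquad Y(t)=\theta_0+\theta^\top Cu(t)+\zeta(t).
\label{eq:mean}
\end{equation}
We use four elementary facts.

\emph{Noise.} The vectors summed in $\omega$ are bounded martingale differences. Over $\tau$ intervals following a stopping time, Azuma's inequality bounds the conditional probability that their sum exceeds $x$ in norm by $K\exp(-x^2/(K\tau))$. Doob's inequality bounds the conditional mean of $\omega$ by $K\sqrt\tau$.

\emph{Comparison.} Since $(I-R^\top)^{-1}\ge0$,
\begin{equation}
d\le R^\top d+b\quad\Longrightarrow\quad d\le(I-R^\top)^{-1}b.
\label{eq:compare}
\end{equation}
The same holds for principal submatrices of $R$.

\emph{Balance.} Bounded increments and~\eqref{eq:mean} give
\begin{align}
\E\|Q(H)\|^2&\le\|Q(0)\|^2+K\sum_{t<H}\big(1+\E\|Q(t)\|\big),\label{eq:second}\\
\sum_{t<H}\E[u(t)-\rho]&=C^{-1}(I-R^\top)^{-1}\big(Q(0)-\E Q(H)\big).\label{eq:balance}
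\end{align}
Thus $J<\infty$ implies $\E\|Q(H)\|=O(\sqrt H)$ and $H^{-1}\sum_{t<H}\E u(t)\to\rho$. Since $u(t)\in\cP$, it also implies $\ld(\rho)\le1$.

\emph{Drift.} Let $\Psi_i\ge0$ be adapted with bounded increments, and suppose its conditional drift is at most $-1$ above a fixed level. Expanding $\Psi^2$ and $e^{h\Psi}$ to second order, for a small fixed $h>0$, gives
\begin{equation}
\sum_{i<n}\E\Psi_i\le K(n+\Psi_0^2),\qquad \E e^{h\Psi_i}\le e^{h\Psi_0}+K.
\label{eq:drift}
\end{equation}
Here $h$ and $K$ depend only on the level and the increment bound.

\subsection{Window law and trimming tests}
\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
The right side of the fixed-point equation is monotone in $x$ and $g$. Replacing $x$ by $x'$ changes it by at most $R^\top|x-x'|$ componentwise. Its iterates therefore converge to a unique fixed point, which is monotone in $g$ and, by~\eqref{eq:compare}, Lipschitz in the data. The covered equations involve no hidden coordinate.

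Take the window to be $[0,\tau)$ and write $\omega$ for its noise. Let $Z(t)=\sum_{t'<t}C(s(t')-u(t'))$ be the unused service and $\bar Z=\tau Cg-x$ its fluid counterpart. Then $\bar Z\ge0$, $q^+\ge0$ and $\bar Z_mq_m^+=0$. By~\eqref{eq:mean},
\begin{equation}
Q(t)=\Big(1-\frac t\tau\Big)q+\frac t\tau q^++(I-R^\top)\Big(Z(t)-\frac t\tau\bar Z\Big)+O(\omega),\qquad 0\le t\le\tau.
\label{eq:interp}
\end{equation}

If $\bar Z_m>0$, then $q_m^+=0\le Q_m(\tau)$. Hence the positive part $d$ of $\bar Z-Z(\tau)$ satisfies $d\le R^\top d+K\omega\one$.

For the other direction, let $d_m=\max_{t\le\tau}\{Z_m(t)-t\bar Z_m/\tau\}\ge0$. If $d_m>0$, then $Z_m$ has just increased at the first maximizing time $t$. So $Q_m(t-1)<\bar c$ and $Q_m(t)\le K$. Equation~\eqref{eq:interp} again gives $d\le R^\top d+K\omega\one$.

By~\eqref{eq:compare}, $\|Z(\tau)-\bar Z\|\le K\omega$. Thus $\sum_{t<\tau}Cu(t)=x+O(\omega)$, and both estimates follow from~\eqref{eq:mean}.
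\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
(a) The vector $x=x(0,1,g)$ satisfies $x\le f$ by~\eqref{eq:compare}. Hence $(\lambda+R^\top x)_m\le f_m\le c_m(g_m-\eta)$, and $x$ also solves the equation for $g-\eta e_m$.

For (b) and (c), work on $\cV$. Given a nonempty set $\mathcal Z\subseteq\cV$, let $j\in\mathcal Z$ have the shortest route to the layout. The later movements on this route lie outside $\mathcal Z$. Suppose that
\begin{equation}
\Delta\ge0,\qquad \Delta_j\ge c_j\eta\tau,\qquad \Delta_m\ge(R^\top\Delta)_m\quad(m\notin\mathcal Z).
\label{eq:propagate}
\end{equation}
Multiplying along the route gives $\theta^\top\Delta\ge\kappa\eta\tau$ with $\kappa=c_{\min}\theta_{\min}r_{\min}^M$. The minima are over positive entries, with $r_{\min}=1$ if there are no arcs.

(b) Let $x=x(0,1,g)$ and $\mathcal Z=\{m\in\cV:x_m=c_mg_m\}$. If $\mathcal Z$ were empty, then $f=x<Cg$ on $\cV$, contrary to the hypothesis. Set $\Delta=x-x(0,1,g-\eta e_j)$. Monotonicity gives $\Delta\ge0$, and the reduced cap gives $\Delta_j\ge c_j\eta$. Outside $\mathcal Z$ we have $x_m=(\lambda+R^\top x)_m$, while the trimmed solution satisfies the corresponding inequality. So~\eqref{eq:propagate} holds with $\tau=1$.

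(c) Let $x$ and $x'$ be the two discharge vectors, $\Delta=x-x'$, and $\mathcal Z=\{m\in\cV:q_m^+>0\}$. On $\mathcal Z$ we have $x_m=\tau c_mg_m$, so $\Delta_m\ge c_m\eta\tau$. Outside $\mathcal Z$,
\[
x_m=q_m+\tau\lambda_m+(R^\top x)_m,\qquad x'_m\le\tau\lambda_m+(R^\top x')_m,
\]
so $\Delta_m\ge(R^\top\Delta)_m$. The negative part of $\Delta$ therefore satisfies $\Delta^-\le R^\top\Delta^-$ and vanishes. This proves~\eqref{eq:propagate}.
\end{proof}

\subsection{The supervisor}
\label{app:supervisor}

\begin{proof}[Proof of Proposition~\ref{prop:supervisor}]
All statements concern sufficiently large $k$. The earlier epochs have bounded total length. A survey has at most $Mk$ passes and $2M^2k$ windows, so it lasts at most $2Lk^{6M^2k}\le LN$ intervals. Epoch $k$ thus lasts at most $2N^6$. Since $N_k=N_{k-1}^8$, its starting time and initial backlog are at most $KN^{3/4}$.

Call an estimate \emph{accurate} if it satisfies the hypothesis of the proposition. Call epoch $k$ \emph{good} if both of the following hold:
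\begin{itemize}
\item every window $\cI$ inside it has $\omega(\cI)\le\max\{|\cI|,N\}^{3/4}$;
\item if it starts with an accurate estimate, its operating step ends with $\|Q\|\le KN^{3/4}$.
\end{itemize}
By a union bound and~\eqref{eq:O2} with $x=N^{3/4}$,
\begin{equation}
\Pr\{\text{epoch $k$ is not good}\}\le KN^{12}e^{-\sqrt N/K}.
\label{eq:bad}
\end{equation}

\emph{Step 1: a good epoch ends with an accurate estimate, whatever its past.}
We first show that the survey starts with $\|Q_{\cV}\|\le KL$. After an alarm this follows from the elapsed time. Suppose there is no alarm, and let $q^+$ be the fluid state after the first check window. If $q^+_{\cV}\ne0$, Lemmas~\ref{lem:window} and~\ref{lem:trim}(c) show that the average count falls by at least $\kappa\eta-KN^{-1/4}>\eta^2$, a contradiction. So the covered backlog is at most $KN^{3/4}$ after the first window and at most $KN$ after the second.

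Each survey window is $k^3$ times as long as the previous one. A window of length $\tau$ therefore starts with covered backlog at most $K\eta^3\tau$. By Lemma~\ref{lem:window}, its average count under plan $g'$ is
\[
\theta_0+F(g')+O(\eta^3+N^{-1/4}).
\]
By Lemma~\ref{lem:trim}(a), $\hat\rho_m$ is increased only while $\hat\rho_m<\rho_m+\eta$. Hence $\hat\rho\le\rho+2\eta\one$ throughout, and $\hat\rho$ stays in $\cP$ because $\ld(\rho)+2M\eta<1$. By Lemma~\ref{lem:trim}(b), the survey stops only when $\hat\rho>\rho$ on $\cV$.

\emph{Step 2: if epochs $k-1$ and $k$ are good, epoch $k$ has no alarm.}
Its check starts with backlog at most $KN^{3/4}$. Both check plans dominate $\rho$, because $\eta\le\gamma$. Both average counts are therefore $\theta_0+\theta^\top f+O(N^{-1/4})$, and there is no alarm. The check and survey then last at most $2N^2$ intervals. During them $\|Q\|\le KN^2$, so they contribute at most $KN^4$ to $\sum_t\|Q(t)\|$.

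\emph{Step 3: summation.}
Epoch $k$ always contributes at most $KN_k^{12}$. By~\eqref{eq:bad} and $N_k=N_{k-2}^{64}$, the epochs $k$ for which one of $k-2,k-1,k$ is not good have finite total expected contribution.

Whether epochs $k-2$ and $k-1$ are good is determined at the start $t_k$ of epoch $k$. If they are, the estimate is accurate and $\|Q(t_k)\|\le KN_{k-1}^2$. If also $t_k<H$, then~\eqref{eq:O1} bounds the conditional expected contribution of the operating step before time $H$ by
\[
J_0\min\{N_k^5,H-t_k\}+KN_{k-1}^4.
\]
The first terms sum to at most $J_0H$. An overhead $KN_i^4$, here or in Step 2, arises before time $H$ only if $N_i^5\le H$. Therefore
\[
\sum_{t<H}\E\|Q(t)\|\le J_0H+KH^{4/5}+K.\qedhere
\]
\end{proof}

\section{Proofs for Network Stability}
\label{app:stability}

\subsection{Movements with spare green}

For $\cA\subseteq\cM$, let $R_{\cA}$ be the principal submatrix and define
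\[
w=(I-R_{\cA}^\top)^{-1}Q_{\cA},\qquad \pi=(I-R_{\cA}^\top)^{-1}\one,\qquad U=\max_{m\in\cA}w_m/\pi_m.
\]
We set $U=0$ if $\cA$ is empty. The quantities $U$ and $\|Q_{\cA}\|$ are within constant factors of each other.

\begin{lemma}[Draining]
\label{lem:drain}
Let $\gamma>0$ and $C\bar g\ge\lambda+R^\top C\bar g$. Suppose that during $[0,\tau)$ the plans satisfy $g_m(t)\ge\bar g_m+\gamma$ on $\cA$ and $g_m(t)\le\bar g_m$ outside $\cA$. Then, with $\delta=\gamma\min_{m\in\cA}c_m/\pi_m$,
\[
U(\tau)\le\max\{U(0)-\delta\tau,0\}+K\omega([0,\tau)).
\]
\end{lemma}

\begin{proof}
Outside $\cA$ we have $u\le\bar g+(s-g)$. By~\eqref{eq:mean} and the condition on $\bar g$, the increment of $w_m$ is at most $c_m(\bar g_m-u_m)$ plus a fixed linear function of the noise. When $Q_m\ge\bar c$, it is thus at most $-\delta\pi_m$ plus such a function.

Put $\psi(t)=\max\{U(0)-\delta t,0\}$, and let $d_m$ be the positive part of $\max_{t\le\tau}\{w_m(t)-\pi_m\psi(t)\}$. Given $t$, let $t'\le t$ be the last time with $Q_m(t')<\bar c$, or $t'=0$ if there is none. Since $\psi$ falls at rate at most $\delta$,
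\[
w_m(t)-\pi_m\psi(t)\le w_m(t')-\pi_m\psi(t')+K\omega.
\]
If there is no such time, the right side is at most $K\omega$. Otherwise, the identities $w=Q_{\cA}+R_{\cA}^\top w$ and $\pi=\one+R_{\cA}^\top\pi$ bound it by $\bar c+(R_{\cA}^\top d)_m+K\omega$. Now~\eqref{eq:compare} gives $\|d\|\le K\omega$.
\end{proof}

\subsection{Capacity of a layout}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Consider a plan $g\ge\rho+\gamma\one$, and apply Lemma~\ref{lem:drain} with $\cA=\cM$ and $\bar g=\rho$. Fix $\tau$ so that $K\sqrt\tau\le\delta\tau-1$. Sampled every $\tau$ intervals, $U$ has bounded increments and drift at most $-1$ above $\delta\tau$. By~\eqref{eq:drift}, running $g$ satisfies~\eqref{eq:O1} and~\eqref{eq:O2}, with constants common to all such plans. To apply Proposition~\ref{prop:supervisor}, it remains to find the margin $\gamma$.

(a) Choose $\eta_0$ with $2M\eta_0\le(1-\ld(\rho))/2$. An accurate estimate gives $g(\hat\rho)\ge\rho+\gamma\one$ with $\gamma=(1-\ld(\rho))/(2M)$.

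(b) By (a) we may assume $\cU\ne\emptyset$. Choose $\alpha<\beta<\alpha^\star$ and $2M\eta_0\le\beta-\alpha$. For an accurate estimate and $h\in\cU$, we have $\ld(\hat\rho+\rho_he_h)\le\beta$. So~\eqref{eq:completion} is well defined and $z\ge\rho$. Also $z\in\beta\cP^+$, whence $\ld(z)\le\beta/\alpha^\star$. We may take $\gamma=(1-\beta/\alpha^\star)/M$.

(c) The polytope $\cP^+$ contains $\one/M$. We can therefore choose a strictly positive $x\in\cP^+$ and $\alpha'<\alpha$ with $\ld(\alpha'x)>1$. Fix an arrival law and a constant routing matrix with $f>0$, and let $Y=\theta^\top D$. If $\cU=\emptyset$, choose constant saturation flows giving $\rho=\alpha'x$. This instance has load in $(1,\alpha]$ and cannot be stabilized.

Otherwise, define one instance for each $h\in\cU$. Set $c_m=f_m/(\alpha'x_m)$ on $\cV\cup\{h\}$, and make the remaining saturation flows so large that $\rho_m\le(\alpha-\alpha')/M$ there. Each instance has load at most $\alpha$.

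Start all these instances empty, with the same arrivals and controller randomization. No vehicle passes from $\cU$ to $\cV$, so by induction they produce the same observations and the same phases. If all were strongly stable, \eqref{eq:balance} and $u\le s$ would give
\[
\liminf_{H\to\infty}\frac1H\sum_{t<H}\E s_m(t)\ge\alpha'x_m\qquad\text{for every }m\in\cM.
\]
A limit point of these averages lies in $\cP$ and dominates $\alpha'x$. This contradicts $\ld(\alpha'x)>1$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:one} and~\ref{cor:stages}]
Every vertex of a finite directed graph reaches a strongly connected component with no outgoing arc. The first corollary thus follows from Theorem~\ref{thm:capacity}(a).

For the second, $\ld(x)$ is the maximum over intersections of $\sum_\phi\max_{m\in\phi}x_m$, where $\phi$ runs over the stages. Fix $x\in\cP^+$ and an intersection, and let $b\le1$ be this sum for $x_{\cV}$. Restoring the hidden coordinates of one stage adds at most $1-b$. The full sum is therefore at most $b+k_{\cU}(1-b)\le\max\{1,k_{\cU}\}$. If $\cU\ne\emptyset$, the vector $\one_{\cU}\in\cP^+$ has load $k_{\cU}$. If $\cU=\emptyset$, then $\alpha^\star=1$ by definition.
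\end{proof}

\section{Proofs for Delay in Heavy Traffic}
\label{app:delay}

Here $\epsilon$ is sufficiently small and $K$ does not depend on it. Constants $K_\epsilon$ may depend on it. Let $\iota(t)=1-y^\top u(t)\in[0,1]$ be the unused bottleneck capacity. Since $\nu^\top(I-R^\top)C=y^\top$,
\begin{equation}
W(t+1)=W(t)+\iota(t)-\epsilon+\nu^\top\xi(t).
\label{eq:workload}
\end{equation}

\subsection{One gap-out cycle}

Assume $\|\hat\rho-\rho\|\le\epsilon^2$. All bounds below are uniform over such estimates. The rule then selects the facet of Assumption~\ref{ass:heavy}, and $\hat\epsilon/\epsilon\to1$. The demand and the plans are within $O(\epsilon)$ of their \emph{limit values}, obtained from $\lambda^\star$ and $\bar\rho=\rho^\star$. Write $\mu^\star>0$ for the limit of $\mu$, and put $\cB'=\cB\setminus\{m^\star\}$ and $\cA=\cM\setminus\cB$.

Every plan has $y^\top g=1$, so $y^\top s(t)=1$ almost surely. Hence $\iota(t)>0$ only if some critical queue is below $\bar c$.

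\begin{lemma}[Fluid response]
\label{lem:pulse}
At the limit values, start the fluid model with $q_{\cA}=0$. Under $g^0$ the state is constant. If $|\cB|\ge2$, then under $g^j$ the noncritical queues stay empty and every critical queue other than $j$ grows at rate at least $1/K$. Queue $j$ falls at a constant positive rate until it is empty, and then stays empty. The count rate has one fixed value before that time and a strictly smaller fixed value afterwards.
\end{lemma}

\begin{proof}
Let $f^\star=C\rho^\star$. Under $g^0$, the flows $f^\star$ are feasible, use all critical green, and leave the state unchanged.

Suppose the critical movements discharge at rates $z\le(1+\mu^\star)f^\star_{\cB}$ and the others pass on their inflow. The noncritical flows are then at most $(1+\mu^\star)f^\star$, which their greens allow. The inflow to $\cB$ has the form $\tilde\lambda+\tilde R^\top z$ with $\tilde R\ge0$, and the count rate has the form $\tilde\theta_0+\tilde\theta^\top z$. Assumption~\ref{ass:heavy}(ii) gives $\tilde\lambda>0$ and $\tilde\theta>0$. Also $f^\star_{\cB}=\tilde\lambda+\tilde R^\top f^\star_{\cB}$.

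Put $b=1-\mu^\star y_j\rho_j^\star$ and take $z=bf^\star_{\cB}+xe_j$ with $0\le x\le\mu^\star f_j^\star$. The critical queues change at rates
\[
(1-b)\tilde\lambda-x(I-\tilde R^\top)e_j.
\]
Every coordinate $m\ne j$ is at least $(1-b)\tilde\lambda_m>0$. At $x=\mu^\star f_j^\star$ all critical green is used, so the workload is constant and coordinate $j$ is negative. At $x=0$ that coordinate is positive. It therefore vanishes at some $x'\in(0,\mu^\star f_j^\star)$.

Use $x=\mu^\star f_j^\star$ until queue $j$ empties and $x=x'$ afterwards. At every time, each movement has either used all its green or is empty. The cumulative discharge thus solves~\eqref{eq:fluid}. The count rate drops by $\tilde\theta_j(\mu^\star f_j^\star-x')>0$.
\end{proof}

Let $U$ be the function of Lemma~\ref{lem:drain} for the noncritical set $\cA$, and let $G=\sum_{j\in\cB'}\nu_jQ_j$. Call a state \emph{ready} if $U\le\ell^3$ and $Q_j\ge\sqrt T$ for all $j\in\cB'$. Call a cycle \emph{quiet} if $\omega(\cI)\le\ell\sqrt{|\cI|}$ for every window in it. Given any past, a cycle fails to be quiet with probability at most $p=KT^2e^{-\ell^2/K}$. This is eventually smaller than any fixed power of $\epsilon$.

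\begin{lemma}[Quiet cycles]
\label{lem:cycle}
There is a constant $K_0$ for which every quiet cycle has the following properties. Here $U,G$ are its initial values and $U',G'$ its final values.
\begin{enumerate}
\item[(i)] $U'\le\max\{U-1,\ell^3\}$.
\item[(ii)] If $U\le\ell^3$, the cycle ends ready.
\item[(iii)] If the cycle starts ready, then $G'\le\max\{G-1,K_0S\}$.
\item[(iv)] If it starts ready with $G\le K_0S$, then $Q$ stays within $KS$ of its initial value and $\|Q\|-Q_{m^\star}\le KS$ throughout. At most $K\ell^4$ intervals have $Q_j<\bar c$ for some $j\in\cB'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:drain} applies with $\bar g=(1+\frac32\mu^\star)\rho^\star$ and a margin independent of $\epsilon$. Divide the cycle into windows with lengths in $[\ell^3,2\ell^3]$. Each takes $U$ to at most
\[
\max\{U-\delta\ell^3,0\}+K\ell^{5/2}\le\max\{U-1,\ell^3\}.
\]
This proves (i).

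From now on $U\le\ell^3$, so $\|Q_{\cA}\|\le K\ell^3$ throughout the cycle. We also have $\epsilon\tau\le\sqrt\tau$ for $\tau\le T$. By Lemma~\ref{lem:window}, over any $\tau$ intervals with a single plan, the queues and the total count follow the paths of Lemma~\ref{lem:pulse} up to an error
\begin{equation}
K(\ell^3+\ell\sqrt\tau).
\label{eq:error}
\end{equation}
This is $o(\sqrt T)$ over a pulse or the refill, and at most $KS/\ell$ over the cruise. If $|\cB|=1$, the whole cycle uses $g^0$ and the remaining claims follow. Assume $|\cB|\ge2$.

(ii) The drain and refill last $O(\ell S)=o(T)$ intervals, so both are completed. The refill raises every queue in $\cB'$ to at least $S/K$. During the cruise these queues stay above $S/K-KS/\ell\ge\sqrt T$.

(iii) Consider the pulse for $j$. Earlier pulses have reduced $Q_j$ by at most $o(\sqrt T)$, so it starts above $\sqrt T/2$. Fix a large constant $K_1$. In a window that starts with $Q_j\ge K_1\ell^4$, the fluid queue does not empty and the real queue stays above $\bar c$. By~\eqref{eq:error}, its count is within $K\ell^3$ of that of the first window. Such a window does not trigger the count test.

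Once a window starts with $Q_j<K_1\ell^4$, the fluid path from that time empties within a bounded number of windows. The following window has a count at least $\ell^4/K-K\ell^3>\ell^{7/2}$ below the first. The pulse therefore ends within $K\ell^4$ further intervals.

By Lemma~\ref{lem:pulse} and~\eqref{eq:error}, the other critical queues exceed $\bar c$ after the first $K\ell^3$ intervals of a pulse. Hence all critical queues are at least $\bar c$ in all but $K\ell^4$ intervals of the drain step.

Let $\tau_1$ be the length of that step. By~\eqref{eq:workload}, $W$ changes by $o(S)$ during it, while $Q_{m^\star}$ rises by at least $\tau_1/K-o(S)$. Since $G=W-\nu^\star Q_{m^\star}+O(\ell^3)$,
\begin{equation}
\text{the drain step reduces $G$ by at least }\tau_1/K-o(S).
\label{eq:reduce}
\end{equation}
Either some pulse reaches length $\ell S$, or every queue in $\cB'$ falls below $K_1\ell^4$ during the step. Increments are bounded, so $\tau_1\ge\min\{\ell S,G\}/K-o(S)$. The refill and cruise add at most $KS$ to $G$. Thus
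\[
G'\le G-\min\{\ell S,G\}/K+KS.
\]
The right side is at most $G-1$ when $G$ exceeds a large constant multiple of $S$. Otherwise it is at most $K_0S$ for a suitable $K_0$.

(iv) Since $G$ stays nonnegative, \eqref{eq:reduce} gives $\tau_1\le KS$. The drain and refill therefore move $Q$ by at most $KS$, and the cruise moves it by $o(S)$. Initially $\|Q\|-Q_{m^\star}\le KS$, so this bound persists. After the drain step, a queue in $\cB'$ can be below $\bar c$ only in the first $K\ell^3$ intervals of the refill.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:delay}(b)]
We verify~\eqref{eq:O1} and~\eqref{eq:O2} for remote gap-out when $\|\hat\rho-\rho\|\le\epsilon^2$. Proposition~\ref{prop:supervisor} then applies with $\eta_0=\epsilon^2/(2M)$ and $\gamma=\epsilon/(2M)$.

Start from state $q$. Let $H=nT$ and $\Sigma=\sum_{t<H}\E\|Q(t)\|$, and let $B$ denote any quantity of the form $K_\epsilon(1+\|q\|^2)$.

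\emph{Step 1: recovery from errors.}
At the start of cycle $i$, define the integer
\[
\Phi_i=\big\lceil\max\{G-K_0S,0\}\big\rceil+T^2\,\one\{\text{not ready}\}+T^2\big\lceil\max\{U-\ell^3,0\}\big\rceil,
\]
and let $\chi_i=\one\{\Phi_i>0\}$. In any cycle the first term changes by at most $KT$, and $\Phi$ changes by at most $KT^3$. In a quiet cycle, $\Phi_{i+1}\le\Phi_i-\chi_i$. To see this, use Lemma~\ref{lem:cycle}(i) if $U>\ell^3$, part (ii) if $U\le\ell^3$ but the state is not ready, and parts (ii) and (iii) if it is ready. Given the past, therefore,
\begin{equation}
\E\Phi_{i+1}\le\Phi_i-\chi_i+KpT^3,\qquad \E\Phi_{i+1}^2\le\Phi_i^2-\tfrac12\Phi_i+KpT^6.
\label{eq:phi}
\end{equation}
In particular, $\sum_{i<n}\E\Phi_i\le B+KpT^6n$.

Call cycle $i$ \emph{regular} if it is quiet and $\Phi_i=0$. Let $\Sigma_{\rm irr}$ be the part of $\Sigma$ that comes from the other cycles. The quantity $X_i=\|Q(iT)\|+KT$ bounds the queue during cycle $i$, and $X_{i+1}\le X_i+KT\le2X_i$. By~\eqref{eq:phi},
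\[
\E[X_{i+1}\Phi_{i+1}]\le\E\big[X_i\Phi_i-X_i\chi_i+KT\Phi_i+KpT^3X_i\big].
\]
Summing this and using $T\sum_i\E X_i\le\Sigma+KTH$, we obtain
\begin{equation}
\Sigma_{\rm irr}\le T\sum_{i<n}\E[X_i(\chi_i+p)]\le KpT^7(\Sigma+H)+B\le\epsilon^3(\Sigma+H)+B.
\label{eq:irr}
\end{equation}

\emph{Step 2: the mean queue.}
From~\eqref{eq:second}, $\E\|Q(H)\|\le\epsilon^3(\Sigma+H)+B$. Summing~\eqref{eq:workload} then gives
\begin{equation}
\sum_{t<H}\E\iota(t)\le\epsilon H+K\epsilon^3(\Sigma+H)+B.
\label{eq:idle}
\end{equation}
Apply Lemma~\ref{lem:cycle}(iv) to a regular cycle. If $Q_{m^\star}<\bar c$, then $W\le KS$. At most $K\ell^4$ other intervals have $\iota>0$, and in each of them $\|Q\|$ is within $KS$ of its average over the cycle. Hence
\begin{equation}
\sum_{t<H}\E[W\iota]\le KS\sum_{t<H}\E\iota+\frac{K\ell^4}{T}(\Sigma+SH)+K\Sigma_{\rm irr}.
\label{eq:cross}
\end{equation}
Now square~\eqref{eq:workload} and sum. Assumption~\ref{ass:heavy}(iii), \eqref{eq:balance} and $(\iota-\epsilon)^2\le\iota+\epsilon^2$ give
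\[
2\epsilon\sum_{t<H}\E W\le(\sigma^2+\epsilon^2)H+\sum_{t<H}\E[(2W+1)\iota]+K\E\|Q(H)\|+B.
\]
Lemma~\ref{lem:cycle}(iv) also gives $\nu^\star\Sigma\le\sum_{t<H}\E W+KSH+K\Sigma_{\rm irr}$. Insert~\eqref{eq:irr}--\eqref{eq:cross} and use $S\epsilon^3\le\ell^4/T=o(\epsilon)$. The result is
\[
\big(2\nu^\star\epsilon-K\ell^4/T\big)\Sigma\le(\sigma^2+K\epsilon S)H+B.
\]
This is~\eqref{eq:O1} with
\[
J_0=\frac{\sigma^2}{2\nu^\star\epsilon}+K\Big(S+\frac{\ell^4}{T\epsilon^2}\Big)\le\frac{\sigma^2}{2\nu^\star\epsilon}+K\epsilon^{-2/3}\log^4(1/\epsilon).
\]
Rounding a general $H$ up to a multiple of $T$ changes only $B$.

\emph{Step 3: the tail.}
Let $\Psi_i=W(iT)+T^2\Phi_i$. Its increments are bounded by $K_\epsilon$, and $1+\Psi_i$ is within a factor $K_\epsilon$ of $1+\|Q(iT)\|$. If $\Phi_i>0$, its drift is at most $T-T^2+KpT^5\le-1$. If $\Phi_i=0$ and $W(iT)\ge T$, then $Q_{m^\star}\ge\bar c$ throughout a quiet cycle. The drift is then at most $-\epsilon T+K\ell^4+KpT^5\le-1$. Thus~\eqref{eq:drift} and Markov's inequality give~\eqref{eq:O2}.
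\end{proof}

\subsection{The lower bounds}

Assume $J<\infty$, since otherwise there is nothing to prove. Write $\langle X\rangle$ for the limit of $H^{-1}\sum_{t<H}\E X(t)$ along one subsequence on which the countably many averages below all converge. Then $J\ge\langle\|Q\|\rangle$.

\begin{proof}[Proof of Theorem~\ref{thm:delay}(a)]
Let $K_2$ bound $|\Delta W|=|W(t+1)-W(t)|$, and let $\sigma_t^2=\Var(W(t+1)\mid\cH_t)$. For a positive integer $b$, let $\varphi(w)=w^2$ for $w\le b$ and $\varphi(w)=2bw-b^2$ otherwise. By convexity,
\[
\varphi(W+\Delta W)-\varphi(W)\ge2\min\{W,b\}\Delta W+\one\{W\le b-K_2\}(\Delta W)^2.
\]
Since $\E\varphi(W(H))=o(H)$, averaging with~\eqref{eq:workload} gives
\begin{equation}
\big\langle\sigma_t^2\,\one\{W\le b-K_2\}\big\rangle+2\big\langle\min\{W,b\}\,\iota\big\rangle\le2\epsilon\big\langle\min\{W,b\}\big\rangle.
\label{eq:trunc}
\end{equation}
By~\eqref{eq:balance}, $\langle\sigma_t^2\rangle=\sigma^2$. By Markov's inequality, $\langle\one\{W>b-K_2\}\rangle\to0$ as $b\to\infty$. Hence, for each integer $b_0\ge0$,
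\begin{equation}
\langle W\rangle\ge\frac{\sigma^2}{2\epsilon}+\frac1\epsilon\big\langle\min\{W,b_0\}\,\iota\big\rangle.
\label{eq:kingman}
\end{equation}
The claim follows from $\|Q\|\ge W/\nu^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the vehicle model, $\sigma_t^2\ge\nu_j^2v_0$. Apply~\eqref{eq:trunc} with $b$ a small constant multiple of $1/\epsilon$. This yields an integer $b_0\ge1/(K\epsilon)$ with $\langle\one\{W\ge2b_0\}\rangle\ge1/2$. Put
\[
\Lambda(t)=Q_j(t)+\min\{W(t),b_0\}\,\iota(t)/\epsilon.
\]
Since $\|Q\|\ge W/\nu^\star+(1-\nu_j/\nu^\star)Q_j$, inequality~\eqref{eq:kingman} gives
\begin{equation}
J\ge\frac{\sigma^2}{2\nu^\star\epsilon}+\frac{\langle\Lambda\rangle}{K}.
\label{eq:excess}
\end{equation}

Let $\tau=2\lceil\epsilon^{-4/3}\rceil$. Fix a time $t_0$ and condition on a full history with $W(t_0)\ge2b_0$. Let $\mathcal E$ be the event that some $t\in[t_0,t_0+\tau)$ has $s_j(t)=1$ and $Q_j(t)<c_j$. At such a time, integrality gives $\iota(t)\ge y_j/c_j$.

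From $t_0$, run a second system in which $j$ always discharges $c_j$ vehicles when green. Give it the same arrivals at the other movements, the same turning draws, and the same controller randomization. Its discharges and phases do not depend on $A_j(t_0),A_j(t_0+1),\ldots$. Outside $\mathcal E$ the two systems coincide, and then
\[
Q_j(t)=\Gamma(t)+\sum_{t_0\le t'<t}A_j(t'),
\]
where $\Gamma(t)$ is computed from the second system and is independent of the sum. For $t-t_0\ge\tau/2$, the Berry--Esseen theorem shows that the right side lies in $[0,\sqrt\tau/K]$ with probability at most $1/4$. Therefore
\[
\Pr(\mathcal E)+\Pr\{Q_j(t)>\sqrt\tau/K\}\ge3/4,\qquad t_0+\tau/2\le t<t_0+\tau.
\]
Also, by~\eqref{eq:workload} and Doob's inequality, with probability at least $3/4$ we have $W\ge2b_0-\epsilon\tau-K\sqrt\tau\ge b_0$ throughout the window.

If $\Pr(\mathcal E)\ge1/2$, the second term of $\Lambda$ has expected sum at least $b_0/(K\epsilon)$ over the window. Otherwise the first term has expected sum at least $\tau^{3/2}/K$. In both cases the expected sum of $\Lambda$ is at least $\epsilon^{-2}/K$. Averaging over $t_0$ gives $\tau\langle\Lambda\rangle\ge\epsilon^{-2}/(2K)$, and~\eqref{eq:excess} completes the proof.
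\end{proof}

\end{document}
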